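# Identifiability Thresholds and Fast Nonconvex Recovery for Tensor RPCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor robust principal component analysis (RPCA) under the transformed t-SVD, where up to a fraction $\alpha$ of every horizontal and lateral slice is corrupted arbitrarily. Let $\mu$ be the incoherence, $s_r$ the sum of the multi-rank, and $\varphi$ the largest entry of the unitary transform in modulus. We give an iteration that converges linearly to the ground truth when $\alpha\mu s_r\varphi^2<1/36$, for any condition number. From a sufficiently close start it converges when $\alpha\mu s_r\varphi^2<1/4$. We determine the exact identifiability threshold for every unitary transform. For the Fourier transform it is this same constant $1/4$.

We then show that a decaying multi-rank raises the threshold, provided that each transformed slice is incoherent on its own. We determine this second threshold too. For the Fourier and cosine transforms, on noiseless data and in exact arithmetic, a linearly convergent algorithm reaches it within a factor of 9. If the upper half of the frequencies vanishes, the tolerated fraction does not depend on the tube length.

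## 1. Introduction

Videos and hyperspectral images are stored as three-way arrays, and they often contain some grossly wrong entries. Tensor RPCA models such data as $\mathcal D=\mathcal L^*+\mathcal S^*$, where $\mathcal L^*$ has low rank and $\mathcal S^*$ is sparse. The transformed t-SVD (Kernfeld et al., 2015) measures rank after applying a unitary matrix $\Phi$ to each tube. Common choices are the discrete Fourier transform (DFT) and the discrete cosine transform (DCT).

Qiu et al. (2022) proved linear convergence for two alternating projection methods in this model, APT and EAPT. Their results raise three questions.

1. How many corruptions can be tolerated? Their bounds deteriorate with the condition number $\kappa$ and the tube length $q$.
2. Must the thresholds depend on the incoherence and spectrum of $\mathcal L^*$? They state this as an open issue.
3. Does a decaying multi-rank provably help? They observe a benefit in experiments and note that their theorems do not show it.

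*Table 1. Conditions for linear convergence on $n\times n\times q$ tensors. Where a result imposes several conditions, one is shown. The constant $u(\Phi)\in[\varphi^{-2},q]$ is defined in Section 2.*

| Result | Transform | Bound on $\alpha\mu s_r$ |
|---|---|---|
| APT (Qiu et al., 2022) | any | $\lesssim 1/(\kappa\sqrt q)$ |
| EAPT (Qiu et al., 2022) | any | $\lesssim 1/(\kappa^3s_r)$ |
| Wu (2025) | any | $\lesssim 1/(\kappa\sqrt{s_r})$ |
| Feng et al. (2025), constant multi-rank | DFT | $\lesssim q/\sqrt{s_r}$ |
| **Theorem 5.4(a)** | any | $<1/(36\varphi^2)$, which is $q/36$ for the DFT |
| **Theorem 5.4(b)**, local | any | $<1/(4\varphi^2)$, which is $q/4$ for the DFT |
| **Identifiability limit, Theorem 5.5** | any | $u(\Phi)/4\le q/4$ |

Our contributions are as follows.

- Under the assumptions of Qiu et al., we improve the tolerance of APT by a factor of order $\kappa\sqrt q/\varphi^2$. This is $\kappa q^{3/2}$ for the DFT and DCT. The thresholds use only an upper bound on $\alpha$ and a decay rate. Given the multi-rank, an iteration costs a logarithmic factor more than one of EAPT.
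- We prove that the identifiability threshold under these assumptions is exactly $\alpha\mu s_r=u(\Phi)/4$.
- When each transformed slice is incoherent, we find the exact threshold for nonincreasing leverage profiles. It can be larger by a factor of order $q$. For the DFT and DCT we reach it within a factor of 9 in exact arithmetic.

**Notations.** Tensors lie in $\mathbb C^{n\times n\times q}$, and no symmetry is assumed. We write $\|\mathcal X\|_{p,\infty}$ for the largest entrywise $\ell_p$ norm among all horizontal slices $\mathcal X(i,:,:)$ and lateral slices $\mathcal X(:,j,:)$. A matrix is a tensor with $q=1$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_0$ counts nonzero entries, and $x_+=\max(x,0)$.

## 2. Preliminaries

Fix a unitary $\Phi\in\mathbb C^{q\times q}$ and let $\varphi=\max_{c,k}|\Phi_{ck}|$. The DFT has $\varphi^2=1/q$, and the DCT has $\varphi^2\le2/q$.

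**Definition 2.1.** The transformed slices of $\mathcal X$ are $\hat X_c=\sum_k\Phi_{ck}\mathcal X(:,:,k)$. Its multi-rank is $(r_c)$ with $r_c=\operatorname{rank}\hat X_c$, and $s_r=\sum_cr_c$.

By unitarity, $\|\mathcal X(i,:,:)\|_F^2=\sum_c\|e_i^T\hat X_c\|^2$. Let $P_c$ and $Q_c$ be the orthogonal projectors onto the ranges of $\hat L^*_c$ and $(\hat L_c^*)^H$. Let $\sigma_{\min}$ be the smallest nonzero singular value among all the $\hat L_c^*$.

**Definition 2.2.** The uncertainty constant and the distances of $\Phi$ are
$$u(\Phi)=\min_{v\ne0}\|v\|_0\|\Phi v\|_0,\qquad \delta_m=\min\{\|v\|_0: v\neq0,\ (\Phi v)_c=0\text{ for all }c>m\}.$$

We have $\varphi^{-2}\le u(\Phi)\le q$ (Donoho & Stark, 1989; Elad & Bruckstein, 2002). The lower bound follows from $\|v\|^2\le\|\Phi v\|_0\,\varphi^2\|v\|_1^2$, and the upper bound from $v=e_1$.

Throughout, the DCT is the DCT-II with increasing frequencies, and the DFT has its frequencies ordered as $0,1,-1,2,-2,\dots$. For both, $\delta_m=q-m+1$ (Lemma A.6).

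## 3. Related Work

For matrices of rank $r$ and incoherence $\mu_0$, a tolerance of order $1/(\mu_0r)$ is known for convex relaxation (Hsu et al., 2011) and for an $r$-stage alternating projection method (Netrapalli et al., 2014). Block-circulant embedding transfers these results to the DFT. In that special case the *order* of Theorem 5.4(a) is therefore not new, and the convex constant $1/15$ stated by Hsu et al. is better than our global constant. The embedding is specific to the DFT, and it gives neither our local constant $1/4$ nor Theorem 5.7.

For the t-SVD, the closest results are those in Table 1. Wu (2025) and Feng et al. (2025) use scaled gradient descent. Wu assumes sparsity in every fiber, which is stronger than the slice condition used here.

We borrow several ideas:

- The $\ell_{1,\infty}$ norm is used as in Hsu et al. (2011).
- Incoherence of the iterates is deduced from the singular vector equations, as in Netrapalli et al. (2014).
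- Soft thresholding with decaying levels appears in Cai et al. (2021) and Wang & Wei (2024).
- Our spectral ramp is a variant of firm shrinkage (Gao & Bruce, 1997), computed by randomized subspace iteration (Halko et al., 2011).
- Algorithm 2 follows multistage decoding of generalized concatenated codes (Blokh & Zyablov, 1974). It uses the reliability weights of Forney (1966), and Prony's method as a decoder for Fourier codes (Wolf, 1983). The formula in Theorem 5.7 is the analogue of the distance bound for such codes.

## 4. Fast Nonconvex Tensor RPCA

### 4.1. Alternating Clipping and Shrinkage

Let $d=\alpha nq$ be a positive integer bounding the number of corruptions per slice. Define the entrywise map $\operatorname{clip}(z;a)=z\min(1,a/|z|)$, with $\operatorname{clip}(0;a)=0$.

For $t>0$, let $\operatorname{Sh}_t$ replace each singular value $\sigma$ of each transformed slice by $\sigma g(\sigma/t)$, where
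$$g(x)=\min\{1,(x-2)_+\}.$$
Singular values below $2t$ are removed, and those above $3t$ are unchanged.

The algorithm also accepts weights $w$ with entries in $[0,1]$ and a noise level $\eta$. These are needed only in Section 4.3. By default, $w\equiv1$ and $\eta=0$.

**Algorithm 1** Clip and shrink

*Input:* $\mathcal D$, level $d$, rate $\gamma\in(0,1)$, start $\mathcal L_0$, radius $R_0>0$. For $k=0,\dots,T-1$:

1. $\mathcal Y_k=\mathcal L_k+\operatorname{clip}\big(\mathcal D-\mathcal L_k;\ wR_k/\sqrt{8d}\big)$.
2. $\tau_k=\sqrt{2d}\,R_k+\eta$.
3. $\mathcal L_{k+1}=\operatorname{Sh}_{\varphi\tau_k}(\mathcal Y_k)$ and $R_{k+1}=\gamma\tau_k/\sqrt{2d}$.

The sparse estimate is $\mathcal S_k=\mathcal D-\mathcal L_k-\operatorname{clip}(\mathcal D-\mathcal L_k;R_k)$.

Step 1 may clip clean entries, so we do not track supports. Instead, clipping converts an $\ell_{2,\infty}$ error bound into an $\ell_{1,\infty}$ bound, and shrinkage converts it back.

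### 4.2. Speedup with Subspace Iteration

Suppose that the ranks $r_c$, or upper bounds on them, are known. For a transformed slice $Y$ of $\mathcal Y_k$, draw a standard complex Gaussian matrix $\Gamma\in\mathbb C^{n\times r_c}$. Let $\Pi$ project onto the range of $(Y^HY)^\ell\Gamma$, and shrink $Y\Pi$ in place of $Y$.

An iteration then costs $O(n^2q\log q+\ell n^2s_r)$ for the DFT and DCT, and $O(n^2q^2+\ell n^2s_r)$ in general. No full t-SVD is computed at any stage.

### 4.3. Exploiting the Multi-Rank

Let $\Phi$ be the DFT or DCT, and let $F_p$ consist of its last $p$ rows. Once the last $p$ transformed slices of $\mathcal L^*$ are known, we know $F_ps$ for every tube $s$ of $\mathcal S^*$. This determines $s$ if $\|s\|_0\le p/2$. Only heavily corrupted tubes then affect the next slice, and there are few of them.

Lemma A.6 provides a Prony decoder $\operatorname{Pr}_e$ for $e$-sparse vectors, with stability constant $\Lambda=3q^4(2q)^{6q}$.

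**Algorithm 2** Slice-by-slice recovery

*Input:* $\mathcal D$, $d$, $\gamma$, $T$, and a bound $R\ge\|\mathcal L^*\|_{2,\infty}$. Set $\beta=0$. For $m=q,\dots,1$, with $p=q-m$:

1. For each $(i,j)$, form $y=(\hat D_c(i,j)-X_c(i,j))_{c>m}$. Find the least integer $0\le e\le p/2$ with $\|y-F_p\operatorname{Pr}_e(y)\|\le(\Lambda+1)\beta$.
2. If $e$ exists, set $s_{ij}=\operatorname{Pr}_e(y)$ and $w_{ij}=1-2e/(p+1)$. Otherwise set $s_{ij}=0$ and $w_{ij}=0$.
3. Run $T$ steps of Algorithm 1 on the matrix with entries $\hat D_m(i,j)-(\Phi s_{ij})_m$. Use tube length one (so $\varphi=1$), weights $w$, level $d/(p+1)$, noise level $\eta=n\Lambda(\Lambda+2)\beta$, start $0$ and radius $R$.
4. Call the output $X_m$, and add the final radius $R_T$ to $\beta$.

*Return* the tensor $\mathcal X$ with transformed slices $X_1,\dots,X_q$.

## 5. Theoretical Guarantees

The first two assumptions are those of Qiu et al. (2022), written in terms of projectors.

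**Assumption 5.1.** For every $i$, both $\sum_cP_c(i,i)$ and $\sum_cQ_c(i,i)$ are at most $\nu:=\mu s_r/(nq)$.

**Assumption 5.2.** Every horizontal and lateral slice of $\mathcal S^*$ has at most $d=\alpha nq$ nonzero entries.

Summing over $i$ shows that $\mu\ge q$ in this normalization, so the usual matrix incoherence corresponds to $\mu/q$. Put
$$\theta=d\nu\varphi^2=\alpha\mu s_r\varphi^2.$$

**Proposition 5.3** (Initialization). *Suppose that Assumptions 5.1 and 5.2 hold with $\theta\le1/4$. From each horizontal and lateral slice of $\mathcal D$, delete the $d$ entries of largest modulus. Let $R_0$ be $\sqrt2$ times the largest remaining Frobenius norm. Then*
$$\|\mathcal L^*\|_{2,\infty}\le R_0\le\sqrt2\,\|\mathcal L^*\|_{2,\infty}.$$

**Theorem 5.4** (Exact recovery of Algorithm 1). *Let $\Phi$ be any unitary matrix, and let Assumptions 5.1 and 5.2 hold. Suppose that one of the following holds.*

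*(a) $6\sqrt\theta\le\gamma<1$, $\mathcal L_0=0$, and $R_0$ is given by Proposition 5.3.*

*(b) For some $M\ge4$,*
$$\frac{2M\sqrt\theta}{M-2}\le\gamma<1\qquad\text{and}\qquad\|\mathcal L_0-\mathcal L^*\|_{2,\infty}\le R_0\le\frac{\sigma_{\min}}{M\varphi\sqrt{2d}}.$$

*Then, for every $k$,*
$$\|\mathcal L_k-\mathcal L^*\|_{2,\infty}\le\gamma^kR_0,\qquad\|\mathcal S_k-\mathcal S^*\|_\infty\le2\gamma^kR_0,\qquad\operatorname{supp}\mathcal S_k\subseteq\operatorname{supp}\mathcal S^*.$$

*If $\gamma$ exceeds its lower bound by $\epsilon_0>0$, the same holds for the implementation of Section 4.2, for all $k\le T$ with probability at least $1-\xi$, using $\ell=O(\log(nqT/(\epsilon_0\xi)))$.*

Case (a) is available for every $\theta<1/36$, and case (b) for every $\theta<1/4$. The error norm dominates the entrywise norm, and $\sqrt n$ times it dominates the spectral norm. Thus both error measures of Qiu et al. converge linearly.

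**Theorem 5.5** (Identifiability). *Let $\Phi$ be any unitary matrix. If $4d\nu<u(\Phi)$, then $\mathcal D$ has at most one decomposition obeying the bounds $\nu$ and $d$ of Assumptions 5.1 and 5.2. Conversely, for all positive integers $h,r$ with $4hr\le n$, some tensor has two such decompositions, both with $\max_cr_c=r$, for parameters satisfying $4d\nu=u(\Phi)$.*

Since $d\nu=\alpha\mu s_r$, Theorem 5.4(a) is optimal within a factor of 9 for the DFT and 18 for the DCT. For the DFT, the constant $1/4$ in case (b) cannot be increased. The proof exhibits arbitrarily close competing decompositions for every larger constant.

Assumption 5.1 lets one transformed slice carry all the leverage. Excluding this changes the threshold.

**Assumption 5.6.** There are $\nu_1\ge\dots\ge\nu_q\ge0$ such that $P_c(i,i)\le\nu_c$ and $Q_c(i,i)\le\nu_c$ for all $c,i$.

**Theorem 5.7** (Recovery governed by the multi-rank). *Let Assumptions 5.2 and 5.6 hold with $\nu_1>0$, and put*
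$$d_*=\min_{m:\ \nu_m>0}\frac{\delta_m}{4\nu_m}.$$

*(a) For any unitary $\Phi$, the decomposition obeying these assumptions is unique if $d<d_*$. If $m$ attains the minimum, $h=\lceil1/(4\nu_m)\rceil$ and $4h\le n$, then uniqueness can fail at $d=h\delta_m$. This equals $d_*$ when $1/(4\nu_m)$ is an integer.*

*(b) Let $\Phi$ be the DFT or DCT, and fix $\gamma<1$ with $d\le\gamma^2d_*/9$. In exact arithmetic, Algorithm 2 returns $\mathcal X$ with $\|\mathcal X-\mathcal L^*\|_{2,\infty}\le\epsilon$ for*
$$T=O\big(\log(R/\epsilon)+q\log n+q^2\log(2q)\big).$$
*The implied constant depends only on $\gamma$. Tube decoding takes $O(n^2q^5)$ operations in total, independently of $\epsilon$.*

To interpret this, let the multi-rank be nonincreasing and let $\nu_c=\mu_0r_c/n$. For the DFT, the two thresholds on $\alpha$ are
$$\frac1{4\mu_0s_r}\quad\text{(Theorem 5.5)},\qquad\qquad\min_{m:\ r_m>0}\frac{q-m+1}{4q\mu_0r_m}\quad\text{(Theorem 5.7)}.$$
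They agree when the multi-rank is constant. If $r_c\le r$ for all $c$ and $r_c=0$ for $c>q/2$, Algorithm 2 succeeds for every $\alpha\le1/(72\mu_0r)$, whatever the tube length. One profile used by Qiu et al. has $q=512$, with 100 slices of rank four, 200 of rank one, and the rest zero. For that profile, the second expression is about 121 times the first.

## 6. Conclusion

We determined the identifiability thresholds of tensor RPCA under averaged and slice-wise incoherence. For the DFT and DCT, linearly convergent algorithms reach both within constant factors.

Three limitations remain. We do not close the gap between the global constant $1/36$ and the local constant $1/4$. For general transforms, Algorithm 1 is governed by $\varphi^{-2}$, which can be smaller than $u(\Phi)$. Finally, our error amplification bound for Algorithm 2 grows at least exponentially with $q$, so Theorem 5.7(b) is a result about exact data. We report no experiments.

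## A. Proofs

Lemmas A.2 and A.3 analyze the two steps of Algorithm 1, and Proposition A.5 combines them. Section A.4 treats identifiability, and Section A.5 treats Algorithm 2. We drop the stars from $\mathcal L^*$ and $\mathcal S^*$.

### A.1. Basic Lemmas

We work in a slightly more general model, which Algorithm 2 requires.

**Definition A.1** (Weighted model). Let $\mathcal D=\mathcal L+\mathcal S+\mathcal N$ with $\|\mathcal N\|_{1,\infty}\le\eta$. Give an entry the cost $1+w$ if $\mathcal S$ is nonzero there, and $1-w$ otherwise. We require the total cost of each horizontal and lateral slice to be at most $2d$, where $d>0$ is real.

For $w\equiv1$ and $\mathcal N=0$, this is Assumption 5.2.

**Lemma A.2** (Clipping). *In the weighted model, if $\|\mathcal L_k-\mathcal L\|_{2,\infty}\le R_k$, then $\|\mathcal Y_k-\mathcal L\|_{1,\infty}\le\tau_k$.*

*Proof.* Put $\mathcal G=\mathcal L-\mathcal L_k$ and $\zeta=R_k/\sqrt{8d}$. Then
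$$\mathcal Y_k-\mathcal L=\operatorname{clip}(\mathcal G+\mathcal S+\mathcal N;w\zeta)-\mathcal G.$$
Clipping is 1-Lipschitz, so $\mathcal N$ contributes at most $\eta$ to each slice. We may therefore set $\mathcal N=0$.

Consider an entry where $\mathcal G$ has modulus $x$. If $\mathcal S$ vanishes there, the error is
$$(x-w\zeta)_+\le(1-w)\zeta+(x-\zeta)_+.$$
Otherwise it is at most
$$x+w\zeta\le(1+w)\zeta+(x-\zeta)_+.$$
Since $(x-\zeta)_+\le x^2/(4\zeta)$, the sum over a slice is at most $2d\zeta+R_k^2/(4\zeta)=\sqrt{2d}\,R_k$. ∎

**Lemma A.3** (Shrinkage). *Let $\mathcal L$ satisfy Assumption 5.1. Let $\mathcal Y=\mathcal L+\mathcal E$ with $\|\mathcal E\|_{1,\infty}\le\tau$, and put $t=\varphi\tau>0$. Then $\|\hat E_c\|\le t$ for every $c$, and*
$$\|\operatorname{Sh}_t(\mathcal Y)-\mathcal L\|_{2,\infty}\le\omega\sqrt{2\nu}\,t$$
*with $\omega=3$. If $\sigma_{\min}\ge Mt$ for some $M\ge4$, one may take $\omega=M/(M-2)$.*

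*Proof.* **(i) A common majorant.** Put $m_{ij}=\varphi\sum_k|\mathcal E_{ijk}|$. Then $|\hat E_c(i,j)|\le m_{ij}$ for every $c$, and all row and column sums of $(m_{ij})$ are at most $t$. Schur's test gives $\|\hat E_c\|\le t$.

**(ii) Incoherence of the retained directions.** Take full SVDs $\hat Y_c=U_c\Sigma_cV_c^H$, and define
$$A_c=U_c\,g(\Sigma_c/t)^{1/2},\qquad B_c=V_c\,g(\Sigma_c/t)^{1/2}.$$
Let $\Sigma_c^+$ invert the singular values above $2t$ and vanish on the others. Then $t\|\Sigma_c^+\|\le b$ with $b=1/2$.

If $\sigma_{\min}\ge Mt$, Weyl's inequality shows that each singular value of $\hat Y_c$ is either at most $t$ or at least $(M-1)t$. In that case we take $b=1/(M-1)$. In both cases, $\omega=(1+b)/(1-b)$.

From $B_c^H=\Sigma_c^+A_c^H\hat Y_c$ we get $\|\Sigma_c^+A_c^H\hat L_c\|\le1+b$. Using $\hat L_c=\hat L_cQ_c$,
$$\|B_c^He_j\|\le(1+b)\|Q_ce_j\|+\frac bt\sum_im_{ij}\|A_c^He_i\|.$$
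The symmetric inequality holds for $\|A_c^He_i\|$.

Let $z$ be the largest of all the numbers $(\sum_c\|A_c^He_i\|^2)^{1/2}$ and $(\sum_c\|B_c^He_j\|^2)^{1/2}$. The coefficients $m_{ij}$ do not depend on $c$, so Minkowski's inequality gives $z\le(1+b)\sqrt\nu+bz$. Hence $z\le\omega\sqrt\nu$. A second application gives
$$\Big(\sum_c\|e_i^T\hat E_cB_c\|^2\Big)^{1/2}\le\sum_jm_{ij}z\le\omega\sqrt\nu\,t.\tag{1}$$

**(iii) The discarded part.** Put $K_c=B_cB_c^H$. Then $0\preceq K_c\preceq I$, and the shrunken slice is $\hat Y_cK_c$. We claim that
$$\|\hat L_c(I-K_c)^{1/2}\|\le\omega t.\tag{2}$$
For $x\ge0$ we have $x^2(1-g(x))\le4$, because $x^2(3-x)$ decreases on $[2,3]$. Thus $\|\hat Y_c(I-K_c)^{1/2}\|\le2t$. Together with (i), this proves (2) for $\omega=3$.

Now let $\sigma_{\min}\ge Mt$. Since $M-1\ge3$, both $K_c$ and $K'_c=A_cA_c^H$ are projectors, and $\|(I-K_c')\hat Y_c\|\le t$. Therefore $\|(I-K'_c)\hat L_c\|\le2t$, which gives $\|(I-K_c')P_c\|\le2/M$. Also $K_c'\hat Y_c(I-K_c)=0$. Hence
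$$\hat L_c(I-K_c)=-K_c'\hat E_c(I-K_c)+(I-K_c')P_c\hat L_c(I-K_c).$$
Taking norms and rearranging gives $\|\hat L_c(I-K_c)\|\le t/(1-2/M)$, which is (2).

**(iv) Combining the bounds.** We have $\hat Y_cK_c-\hat L_c=\hat E_cK_c-\hat L_c(I-K_c)$. In an eigenbasis of $K_c$, each entry of a row is a convex combination of two numbers. Convexity of $|\cdot|^2$ gives
$$\|e_i^T(\hat Y_cK_c-\hat L_c)\|^2\le\|e_i^T\hat E_cB_c\|^2+\|e_i^T\hat L_c(I-K_c)^{1/2}\|^2.$$
Since $\hat L_c=P_c\hat L_c$, inequality (2) bounds the last term by $\omega^2t^2P_c(i,i)$. Summing over $c$ and using (1) gives $2\omega^2\nu t^2$. Lateral slices are symmetric, because the shrunken slice also equals $A_cA_c^H\hat Y_c$. ∎

**Lemma A.4** (Subspace iteration). *Let $Y\in\mathbb C^{n\times n}$ satisfy $\sigma_{r+1}(Y)\le t$. Form $\Pi$ as in Section 4.2, with $r$ Gaussian columns and $\ell\ge1$. With probability at least $1-2\xi$,*
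$$\|\operatorname{Sh}_t(Y\Pi)-\operatorname{Sh}_t(Y)\|_F\le16\,t\,4^{-\ell}n^2/\xi.$$

*Proof.* Write $Y=Y_b+Y_s$, where $Y_b$ contains the singular values above $2t$ and has right singular vectors $V_b$. Put $\chi=\|Y_b(I-\Pi)\|_F$ and
$$Z=Y_b+Y_s\Pi(I-V_bV_b^H).$$
The second summand has norm at most $2t$. Its row and column spaces are orthogonal to those of $Y_b$. Hence $\operatorname{Sh}_t(Z)=\operatorname{Sh}_t(Y)$. Since $Y_sV_b=0$,
$$\|Z-Y\Pi\|_F\le\chi+2t\|(I-\Pi)V_b\|_F\le2\chi.$$

The odd extension of $\sigma g(\sigma/t)$ is 4-Lipschitz. A scalar Lipschitz bound carries over to Hermitian matrices in Frobenius norm, as one sees by comparing entries in the two eigenbases. Hermitian dilation therefore shows that $\operatorname{Sh}_t$ is 4-Lipschitz. The error is thus at most $8\chi$.

Let $V_1$ hold the top $r$ right singular vectors of $Y$. Let $V_2,\Sigma_2$ hold the remaining vectors and values, and put $\Gamma_a=V_a^H\Gamma$. If $\sigma_i>2t$, the range of $\Pi$ contains
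$$v_i+V_2(\Sigma_2/\sigma_i)^{2\ell}\Gamma_2\Gamma_1^{-1}e_i.$$
It follows that $\chi\le2t\,4^{-\ell}\|\Gamma_2\Gamma_1^{-1}\|_F$.

Each row of $\Gamma_1^{-1}$ has norm distributed as $1/|x|$, with $x$ standard complex Gaussian. A union bound gives $\|\Gamma_1^{-1}\|_F^2\le r^2/\xi$ with probability at least $1-\xi$. Markov's inequality gives $\|\Gamma_2\|_F^2\le nr/\xi$ with the same probability. These bounds prove the claim. ∎

### A.2. Initialization

*Proof of Proposition 5.3.* Regard a horizontal slice $x$ of $\mathcal L$ as a vector in $\mathbb C^{nq}$. It is fixed by the orthogonal projector that multiplies its $c$-th transformed row by $Q_c$. The diagonal entries of this projector are
$$\sum_c|\Phi_{ck}|^2Q_c(j,j)\le\varphi^2\nu.$$
Thus any $2d$ entries of $x$ have total squared modulus at most $2\theta\|x\|^2\le\|x\|^2/2$.

The trimmed slice of $\mathcal D$ agrees with $x$ outside at most $2d$ positions, so its norm is at least $\|x\|/\sqrt2$. Deleting the largest entries leaves no more norm than deleting the corrupted ones, so its norm is at most $\|x\|$. Lateral slices are symmetric. ∎

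### A.3. Convergence of Algorithm 1

**Proposition A.5.** *In the weighted model, let Assumption 5.1 hold with $6\sqrt{d\nu\varphi^2}\le\gamma<1$. If $\|\mathcal L_0-\mathcal L\|_{2,\infty}\le R_0$, then for all $k$,*
$$\|\mathcal L_k-\mathcal L\|_{2,\infty}\le R_k\le\gamma^kR_0+\frac{\eta}{(1-\gamma)\sqrt{2d}}.$$

*Proof.* Suppose that the first inequality holds at step $k$. Lemmas A.2 and A.3 give
$$\|\mathcal L_{k+1}-\mathcal L\|_{2,\infty}\le\omega\sqrt{2\nu}\,\varphi\tau_k=2\omega\sqrt\theta\,\frac{\tau_k}{\sqrt{2d}}\le R_{k+1},\tag{3}$$
with $\omega=3$. The second inequality follows from $R_{k+1}=\gamma(R_k+\eta/\sqrt{2d})$. ∎

*Proof of Theorem 5.4.* Here $R_k=\gamma^kR_0$. Case (a) follows from Propositions 5.3 and A.5. In case (b), $\sigma_{\min}\ge M\varphi\tau_k$ for every $k$, so the induction (3) holds with $\omega=M/(M-2)$.

In both cases, every entry of $\mathcal D-\mathcal L_k-\mathcal S$ has modulus at most $R_k$. Soft thresholding at $R_k$ therefore returns zero outside $\operatorname{supp}\mathcal S$, and makes an error of at most $2R_k$ on it.

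For the randomized implementation, (3) leaves room for an additional error $\epsilon_0\tau_k/\sqrt{2d}$. By Lemma A.3 and Weyl's inequality, the $c$-th transformed slice of $\mathcal Y_k$ satisfies $\sigma_{r_c+1}\le\varphi\tau_k$. Apply Lemma A.4 to each of the $qT$ calls, conditionally on the past, with $\xi/(2qT)$ in place of $\xi$. The additional Frobenius error at step $k$ is at most $32\cdot4^{-\ell}n^2q^{3/2}T\tau_k/\xi$. Since $d\le nq$, the stated choice of $\ell$ makes this small enough. ∎

### A.4. Identifiability

*Proof of Theorem 5.5.* **Uniqueness.** Let $\mathcal L$ and $\mathcal L'$ come from two decompositions, and put $\Delta=\mathcal L-\mathcal L'$. Each horizontal and lateral slice of $\Delta$ has at most $2d$ nonzero entries. Let $I$ and $J$ index its nonzero horizontal and lateral slices, and put $\rho=\sum_c\operatorname{rank}\hat\Delta_c$.

We first bound $\rho$ from above. Factor $\hat\Delta_c=XY^H$, where $X$ and $Y$ have full column rank $k$. Write $P_c^\perp$ and $Q_c'^\perp$ for the complementary projectors. Since $P_c^\perp\hat\Delta_cQ_c'^\perp=0$,
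$$\operatorname{rank}(P_c^\perp X)+\operatorname{rank}(Q_c'^\perp Y)\le k.$$
Equivalently,
$$k\le\dim(\operatorname{ran}X\cap\operatorname{ran}P_c)+\dim(\operatorname{ran}Y\cap\operatorname{ran}Q_c').$$
The first intersection is supported on $I$, and its projector is dominated by $P_c$. Its dimension is therefore at most $\sum_{i\in I}P_c(i,i)$. The second is treated in the same way. Summing over $c$ gives
$$\rho\le\nu(|I|+|J|).\tag{4}$$

For a lower bound, let $N_j$ be the set of $i\in I$ whose first nonzero tube $\Delta(i,\cdot,:)$ is at position $j$. If $N_j\ne\emptyset$, some $i_j\in N_j$ has $\|\Delta(i_j,j,:)\|_0\le2d/|N_j|$. Hence $\hat\Delta_c(i_j,j)\neq0$ for at least $u(\Phi)|N_j|/(2d)$ values of $c$.

For fixed $c$, the rows $i_j$ with $\hat\Delta_c(i_j,j)\ne0$ have distinct leading positions, so they are linearly independent. Summing over $c$ gives $\rho\ge u(\Phi)|I|/(2d)$. The same bound holds with $J$. By (4),
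$$\rho\le\frac{4d\nu}{u(\Phi)}\,\rho,$$
which forces $\rho=0$.

**Sharpness.** For real $a\neq0$, let $x_a\in\mathbb R^n$ have $2h$ entries equal to $1$, then $2h$ entries equal to $a$, then zeros. For $a\neq1$, the matrix $x_1x_1^T-x_ax_{1/a}^T$ is supported on two off-diagonal $2h\times2h$ blocks. Split it as $A+B$ according to the parity of $i+j$. Each part has at most $h$ nonzero entries per row and column. For any nonzero tube $v$,
$$x_1x_1^T\otimes v-A\otimes v=x_ax_{1/a}^T\otimes v+B\otimes v.\tag{5}$$

Take $a=-1$. Both sides then have $d=h\|v\|_0$ and leverage at most $1/(4h)$ in each nonzero transformed slice. Thus $\nu=\|\Phi v\|_0/(4h)$. Choosing $v$ to attain $u(\Phi)$ gives $4d\nu=u(\Phi)$. A direct sum of $r$ copies leaves $d$ and $\nu$ unchanged.

If instead $a\to1$, the two decompositions become arbitrarily close, while $4d\nu\to u(\Phi)$. ∎

*Proof of Theorem 5.7(a).* Suppose that $\Delta=\mathcal L-\mathcal L'\neq0$, and let $m$ be the largest index with $\hat\Delta_m\ne0$. Then $\nu_m>0$, and every nonzero tube of $\Delta$ has at least $\delta_m$ nonzero entries. So $\hat\Delta_m$ has at most $2d/\delta_m$ nonzero entries per row and column.

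Apply the uniqueness argument above to this matrix, with $q=1$ and $u=1$. It gives $4d\nu_m/\delta_m\ge1$, so $d\ge d_*$.

For sharpness, use (5) with $a=-1$ and a tube $v$ attaining $\delta_m$. Transformed slices with $c>m$ vanish. The others have leverage at most $1/(4h)\le\nu_m\le\nu_c$. The sparsity is $h\delta_m$. ∎

### A.5. Convergence of Algorithm 2

**Lemma A.6** (Prony decoding). *Let $\Phi$ be the DFT or DCT, and let $0\le p<q$.*

*(i) Every $p$-sparse vector $s$ satisfies $\|s\|\le\Lambda\|F_ps\|$. In particular, $\delta_{q-p}=p+1$.*

*(ii) For each integer $0\le e\le p/2$, there is a map $\operatorname{Pr}_e$ with $e$-sparse values, computable in $O(q^3)$ operations, such that*
$$\|\operatorname{Pr}_e(y)-s\|\le\Lambda\|y-F_ps\|$$
*for all $y$ and all $e$-sparse $s$.*

*Proof.* The case $p=0$ is trivial, so let $p\ge1$. We first show that $F_p$ has the same row space as a matrix $Z=(a_kx_k^l)_{0\le l<p,\,1\le k\le q}$ with
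$$|x_k|\le1,\qquad|x_k-x_{k'}|\ge q^{-2}\quad(k\neq k'),\qquad1/q\le|a_k|\le1.$$

For the DFT, the last $p$ frequencies form a cyclic interval. Take the $x_k$ to be the $q$-th roots of unity, and $a_k$ a fixed power of $x_k$.

For the DCT, put $\vartheta_k=(2k-1)\pi/(2q)$. For $1\le j\le p$,
$$\cos((q-j)\vartheta_k)=(-1)^{k-1}\sin\vartheta_k\;U_{j-1}(\cos\vartheta_k),$$
where $U_{j-1}$ is the Chebyshev polynomial of the second kind, of degree $j-1$. Take $x_k=\cos\vartheta_k$ and $a_k=(-1)^{k-1}\sin\vartheta_k$. The required bounds follow from $\sin(\pi/(2q))\ge1/q$.

A Lagrange polynomial on $j$ of these nodes has coefficient $\ell_1$ norm at most $(2q^2)^{j-1}$. Hence every square Vandermonde matrix on these nodes, with or without the factors $a_k$, has an inverse of norm at most $C=(2q)^{2q}$. Also $\|Z\|\le q$, and $Z=ZF_p^HF_p$ because the rows of $F_p$ are orthonormal.

For a $p$-sparse $s$ we obtain $\|s\|\le C\|Zs\|\le Cq\|F_ps\|$. Any $p+1$ columns of $F_p$ are dependent, so (i) follows.

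For (ii), set $\operatorname{Pr}_0=0$. For $e\ge1$, compute $z=ZF_p^Hy$ and proceed as follows.

1. Find a polynomial $f(x)=\sum_{b=0}^ef_bx^b$ with unit coefficient vector such that $\sum_bf_bz_{l+b}=0$ for $0\le l<e$.
2. Let $J$ be the $e$ indices with smallest $|f(x_k)|$.
3. Return the vector $\tilde s$ supported on $J$ that solves the first $e$ equations of $Z\tilde s=z$.

Gaussian elimination performs these steps in $O(q^3)$ operations.

Put $\varepsilon=\|y-F_ps\|$, so that $\|z-Zs\|\le q\varepsilon$. The equations for $f$ give
$$\Big|\sum_ka_kx_k^l\,s_kf(x_k)\Big|\le q\varepsilon\qquad(0\le l<e).$$
Since $s$ is $e$-sparse, $\|(s_kf(x_k))_k\|\le Cq^2\varepsilon$.

For $k\notin J$, interpolation on $J\cup\{k\}$ gives $1\le C\sqrt{e+1}\,|f(x_k)|$. Therefore $\|s_{J^c}\|\le C^2q^3\varepsilon$. Finally, $\|\tilde s-s_J\|\le Cq(\|s_{J^c}\|+\varepsilon)$. The total error is at most $3C^3q^4\varepsilon=\Lambda\varepsilon$. ∎

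*Proof of Theorem 5.7(b).* Let $\beta_m$ be the value of $\beta$ after stage $m$, with $\beta_{q+1}=0$. We prove by downward induction that
$$\sum_{c\ge m}\|X_c-\hat L_c\|_{2,\infty}\le\beta_m.\tag{6}$$
Fix $m$, and write $p=q-m$, $\delta=p+1$ and $\beta=\beta_{m+1}$.

**(i) One tube.** Let $s=\mathcal S(i,j,:)$ and $e_0=\|s\|_0$. The induction hypothesis gives $\|y-F_ps\|\le\beta$.

If $e_0\le p/2$, Lemma A.6(ii) shows that $e_0$ passes the test in Step 1. Thus the selected $e$ satisfies $e\le e_0$ whenever it exists. If it does not exist, then $2e_0\ge\delta$.

Call the tube *good* if $e$ exists and $e+e_0\le p$, and *bad* otherwise. For a good tube, $s_{ij}-s$ is $p$-sparse and $\|F_p(s_{ij}-s)\|\le(\Lambda+2)\beta$. Lemma A.6(i) gives
$$\|s_{ij}-s\|\le\Lambda(\Lambda+2)\beta.$$

The weights satisfy the following bounds.

- For a good tube, $1-w_{ij}=2e/\delta\le2e_0/\delta$.
- If $e$ does not exist, $1+w_{ij}=1\le2e_0/\delta$.
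- If $e$ exists and the tube is bad, then $e\ge\delta-e_0$. Hence $1+w_{ij}=2-2e/\delta\le2e_0/\delta$.

**(ii) One slice.** The matrix in Step 3 equals $\hat L_m$ plus the errors $(\Phi(s-s_{ij}))_m$. Assign the errors at good tubes to the noise term, and those at bad tubes to the sparse term.

The noise has $\ell_{1,\infty}$ norm at most $n\Lambda(\Lambda+2)\beta=\eta$. Each entry has cost at most $2e_0/\delta$, so each row and column has total cost at most $2d/\delta$. This is the weighted model with level $d/\delta$.

Since $\delta=\delta_m$, the hypothesis $d\le\gamma^2d_*/9$ gives $6\sqrt{d\nu_m/\delta}\le\gamma$. Also $\|\hat L_m\|_{2,\infty}\le R$. Proposition A.5, with tube length one, shows that $\|X_m-\hat L_m\|_{2,\infty}\le R_T$. This proves (6).

**(iii) All slices.** Since $d/\delta\ge1/q$, the same proposition gives
$$\beta_m\le\gamma^TR+\Theta\beta_{m+1},\qquad\Theta=1+\frac{n\sqrt q\,\Lambda(\Lambda+2)}{1-\gamma}.$$
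Consequently,
$$\|\mathcal X-\mathcal L\|_{2,\infty}\le\beta_1\le q\,\Theta^q\gamma^TR.$$
For fixed $\gamma$ we have $\log\Theta=O(\log n+q\log(2q))$, which gives the stated $T$. There are $q$ stages, $n^2$ tubes per stage, and at most $q$ decoder calls per tube. Decoding therefore costs $O(n^2q^5)$ operations. ∎
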